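\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\IN}{\mathsf I_N}
\newcommand{\JN}{\mathsf J_N}
\newcommand{\e}{\mathbf e}
\allowdisplaybreaks

\title{\bf Finite-Particle Lower Bounds for Conservative Drifting Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for conservative drifting with $N$ particles and a
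Gaussian kernel of bandwidth $h$. The joint-entropy bound on the smoothed
Fisher discrepancy contains a self-interaction term of order
$1/(Nh^{d+2})$, which causes its dimension-dependent rate. We show that this
order cannot be improved beyond logarithmic factors. For every $d\ge2$, there
is a fixed density on the unit cube for which no particle configuration does
better. For the standard Gaussian, the optimal order is instead
$1/(Nh^{d+1})$, but drifting does not retain this gain. Every linearly stable
equilibrium has discrepancy at least of order $1/(Nh^{d+2})$, with no
logarithmic loss for smooth targets with bounded score. For the Gaussian,
every trajectory obeys the same lower bound in time average when the
discrepancy is weighted by the density ratio. The cause is a dilute layer at
the edge of the particle cloud, which we detect with a discrete form of
compensated integrability.
\end{abstract}

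\section{Introduction}

A drifting model~\citep{deng2026} trains a one-step generator by repeatedly
regressing its outputs onto displaced copies of themselves. For a Gaussian
kernel $K_h$ and a data law $\nu$ on $\R^d$, the idealized training dynamics
of $N$ generated points is
\begin{equation}
 \dot X_i=b_{X}(X_i),\qquad b_x=\nabla\log\rho-\nabla\log q_x,\qquad
 \rho=K_h*\nu,\qquad q_x=\frac1N\sum_jK_h(\cdot-x_j).
 \label{eq:flow}
\end{equation}
The accuracy of the kernel density estimate (KDE) $q_x$ is measured by the
smoothed Fisher discrepancy $\IN(x)=\int\norm{b_x}^2q_x$. Under regularity
hypotheses on the trajectory, \citet[Theorem~3.2]{bala2026} proves
\begin{equation}
 \frac1T\int_0^T\E\,\IN(X(t))\dd t
 \le\frac{H_N(0)}{NT}+\frac{C\Lambda_T}{Nh^{d+2}}+CB_{A,T}(h)h^2.
 \label{eq:source}
\end{equation}
Here $H_N(0)$ is the initial joint entropy, $\Lambda_T$ bounds the mean of
$1/q_x$ over the particles, and $B_{A,T}$ is a quadrature constant. When
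$H_N(0)/N$, $\Lambda_T$ and $B_{A,T}$ are bounded, the choices $T=N$ and
$h\asymp N^{-1/(d+4)}$ give the root rate $N^{-1/(d+4)}$. The dimension
enters this exponent only through the middle term, called the
self-interaction term. That paper expects the dependence on dimension to be
real, by analogy with nonparametric estimation.

The analogy does not decide the question. The order $1/(Nh^{d+2})$ is the
sampling variance of a KDE gradient, and \eqref{eq:flow} has no sampling
error. It uses the exact target score, and repulsion can arrange the particles
far more regularly than independent draws. We ask how small $\IN$ can be for
the best configuration, and how small the flow can keep it.

For the first question, we exhibit a fixed target on the unit cube for which
every configuration has $\IN\gtrsim1/(Nh^{d+2})$, up to logarithms. No
initialization, horizon or alternative particle method can therefore improve
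the self-interaction term in general. For the standard Gaussian, we show that
the optimum is $1/(Nh^{d+1})$ up to logarithms, a gain of one factor of $h$.

Our main results show that drifting loses this factor even for smooth targets.
Our near-optimal configuration ends abruptly, so only about $h^{1-d}$ kernel
cells along its boundary are inaccurate. Such an edge cannot be held in place
by a score of order one. We prove that a stable cloud must instead contain at
least order $h^{-d}$ nearly isolated particles, each contributing order
$1/(Nh^2)$ to $\IN$. An energy inequality extends the obstruction to all
trajectories for the Gaussian target, with the discrepancy weighted by
$q_x/\rho$. The appendices contain the complete proofs.

\paragraph{Related work.}
The closest work is \citet{bala2026}, which adapts the joint-entropy method of
\citet{banerjee2025} and gives upper bounds on the discrepancy.
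\citet{stephanovitch2026} prove lower bounds for the population flow. These
concern slow relaxation in time at fixed bandwidth, whereas ours are caused by
finite $N$ and persist as $T\to\infty$. The system \eqref{eq:flow} is the
diffusion-velocity method of \citet{degond1990}. \citet{klebanov2024} studies
its equilibria as approximations of the target, observes integration errors
below the Monte Carlo rate, and leaves convergence open. \citet{ma2024} study
optimal approximation by Gaussian mixtures with free weights; our obstructions
use the equal weights $1/N$. The statistical lower bound of
\citet{wibisono2024} concerns estimation of an unknown score and does not
apply when the target is known.

Several tools are borrowed. Our edge estimate adapts the optimal-transport
proof of compensated integrability~\citep{serre2018} and is related to the
discrete maximum principle of \citet{kuo1990}. The stability step uses an
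argument of \citet{kahan1975}. The near-optimal configuration uses the
sigma--delta rounding of \citet{gunturk2003}, and the matching lower bound
uses the coarea argument of \citet{modica1977}. Energies built from a
convolution square root of the kernel appear in \citet{lions2001}.

\section{Conservative Drifting: Set-up and Assumptions}

\begin{assumption}[Kernel and bandwidth]
The kernel $K_h$ is the density of $\mathcal N(0,h^2I_d)$. The dimension $d$
and a number $\gamma>0$ are fixed, and $N^{-1/(d+2)}\le h\le N^{-\gamma}$.
\end{assumption}

This assumption is in force throughout. Its lower limit says that
$1/(Nh^{d+2})\le1$. We write $L=\log N$ and $s_\rho=\nabla\log\rho$. Positive
constants $c,C$ may change between occurrences and depend only on $d$,
$\gamma$, and the target when one has been fixed. All statements are for
sufficiently large $N$; note that $hL^C\to0$.

Alongside $\IN$, we use its $\chi^2$ counterpart
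\[
 \JN(x)=\int\norm{b_x}^2\,\frac{q_x}{\rho}\,q_x
       =\int\norm{\nabla(q_x/\rho)}^2\rho .
\]
It is convenient to measure density in particles per kernel cell. Set
\[
 n=(2\pi)^{d/2}Nh^d,\qquad Q(z)=nq_x(z)=\sum_je^{-\norm{z-x_j}^2/(2h^2)},
 \qquad Q_i=Q(x_i)\in[1,N].
\]
With $u_{ij}=(x_j-x_i)/h$ and $k_{ij}=e^{-\norm{u_{ij}}^2/2}$, define
\[
 a_i=\nabla\log q_x(x_i)=\frac1{hQ_i}\sum_jk_{ij}u_{ij},\qquad
 M_i=\frac1{Q_i}\sum_jk_{ij}u_{ij}u_{ij}^\top
    =I_d+h^2\frac{D^2q_x(x_i)}{q_x(x_i)}.
\]

We record three elementary facts. Jensen's inequality for the exponential
gives
\begin{equation}
 h^2\norm{\nabla\log q_x(z)}^2
 \le\frac1{Q(z)}\sum_j\frac{\norm{z-x_j}^2}{h^2}e^{-\norm{z-x_j}^2/(2h^2)}
 \le2\log\frac N{Q(z)}.
 \label{eq:jensen}
\end{equation}
Thus $h\norm{a_i}\le\sqrt{2L}$, and \eqref{eq:flow} has a smooth global flow
for every target considered below. Next, particles in a common cube $U$ of
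side $2h$ have $k_{ij}\ge e^{-2d}$, so
\begin{equation}
 \sum_{i:\,x_i\in U}Q_i^{-1}\le e^{2d}.
 \label{eq:cell}
\end{equation}
Finally, put $\kappa=e^{-(d+1)/2}$. If $Q(z)\le\kappa$, then
$\norm{z-x_j}^2\ge(d+1)h^2$ for every $j$. Hence
\begin{equation}
 h^2\Delta Q\ge Q\quad\text{on }\{Q\le\kappa\}.
 \label{eq:sub}
\end{equation}
In particular, a KDE cannot be flat at a level well below one particle per
cell.

\section{Finite-particle Rates for Optimal Configurations}

Independent sampling provides the benchmark.

\begin{proposition}[Independent samples]
\label{prop:iid}
If $\nu$ has a density bounded by $Ce^{-c\norm z}$ and $Y_1,\ldots,Y_N$ are
i.i.d.\ from $\nu$, then $\E\,\IN(Y)\le CL^{d+1}/(Nh^{d+2})$.
\end{proposition}

\begin{theorem}[A lower bound for every configuration]
\label{thm:rough}
Let $d\ge2$. There is a bounded density $\nu$ on $[0,1]^d$, independent of $N$
and $h$ and satisfying a Poincar\'e inequality, such that
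\[
 \inf_{x\in(\R^d)^N}\IN(x)\ge\frac{c}{L^6Nh^{d+2}}.
\]
\end{theorem}

This bounds the left side of \eqref{eq:source} from below for every initial
law and every $T$. The loss cannot be attributed to $\Lambda_T$, which is
bounded if the particles start in the cube (Remark~\ref{rem:lambda}). The
target is rough, however, and smooth targets can allow more.

\begin{theorem}[The optimal rate for a Gaussian target]
\label{thm:opt}
Let $\nu=\mathcal N(0,I_d)$. Every configuration satisfies
$\IN(x)\ge c/(Nh^{d+1})$. There is a configuration $x^\star$ with
$q_{x^\star}\le3\rho$ and
\[
 \IN(x^\star)+\JN(x^\star)\le\frac{L^C}{Nh^{d+1}}.
\]
\end{theorem}

The three results are proved in Appendix~\ref{app:static}.

\paragraph{Bandwidth dependence.}
At the bandwidths $h\asymp N^{-1/(d+4-\beta)}$, $0\le\beta<2$, selected by
\citet{bala2026}, Theorem~\ref{thm:rough} gives
$N^{-(2-\beta)/(d+4-\beta)}$ up to logarithms. For every $\beta$, this is the
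exponent of the conditional upper bound. At $\beta=0$ it is $N^{-2/(d+4)}$,
while the Gaussian optimum is $N^{-3/(d+4)}$.

\section{Lower Bounds at Stable Equilibria}

Call particle $i$ \emph{exposed} if $M_i$ has an eigenvalue smaller than
$1/4$. In a locally uniform cloud $M_i$ is close to $I_d$, so an exposed
particle lacks neighbors along some direction. Let $y_i$ be the first
coordinate of $x_i$. For a level $r\in\R$ and a length $\ell>0$, set
\[
 \chi_i=\frac1{1+e^{-(y_i-r)/\ell}},\qquad Z(r)=\sum_i\chi_iQ_i.
\]
The function $Z$ measures the interaction energy beyond level $r$. It
decreases continuously from $\sum_iQ_i\ge N$ to zero.

\begin{proposition}[Edge estimate]
\label{prop:edge}
There are $\varepsilon_0,c_0\in(0,1)$, depending only on $d$, with the
following property. For any configuration, if
\[
 h\le\varepsilon_0\ell,\qquad
 \ell\sum_i\chi_iQ_i\norm{a_i}\le\varepsilon_0Z(r),\qquad
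 Z(r)\le c_0(\ell/h)^d,
\]
then $\sum_{i\ \mathrm{exposed}}\chi_iQ_i\ge Z(r)/4$.
\end{proposition}

Thus a cloud held by forces of size $1/\ell$ has exposed energy at least of
order $(\ell/h)^d$. This energy could sit in a few tight clusters, but such
clusters split at rate $h^{-2}$. A weak stability condition excludes them.
Write $F_i(x)=b_x(x_i)$ for the vector field of \eqref{eq:flow}.

\begin{theorem}[Fisher lower bound for stable configurations]
\label{thm:stable}
Let $\nu$ be any target, let $x$ be a configuration, and let
$1\le G\le1/(hL^2)$. Suppose that $\norm{s_\rho}\le G$ and
$\norm{Ds_\rho}_{\mathrm{op}}\le G^2$ on each ball $B(x_i,h)$, that
$\max_i\norm{F_i(x)}\le G$, and that every eigenvalue of $DF(x)$ has real part
at most $1/(8h^2)$. Then at least $c(Gh)^{-d}$ particles have $Q_i\le2$, and
\[
 \IN(x)\ge\frac{c}{G^dNh^{d+2}},
\]
where $c$ depends only on $d$.
\end{theorem}

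An equilibrium is \emph{linearly stable} if $DF$ has no eigenvalue with
positive real part there.

\begin{corollary}[Limits of the flow]
\label{cor:limits}
Let $x$ be a linearly stable equilibrium of \eqref{eq:flow}.
\begin{enumerate}
 \item[(a)] If $\nu=e^{-V}$, where $V\in C^2$ has bounded gradient and
 Hessian, then $\IN(x)\ge c/(Nh^{d+2})$.
 \item[(b)] If $\nu=\mathcal N(0,I_d)$, then $\IN(x)\ge c/(L^dNh^{d+2})$.
\end{enumerate}
In both cases, for Lebesgue-almost every initial configuration, the trajectory
either does not converge or has a limit satisfying the stated bound.
\end{corollary}

Case (a) includes the log-concave density proportional to
$\exp(-\sqrt{1+\norm z^2})$. For this density and for the Gaussian,
Proposition~\ref{prop:iid} shows that a stable equilibrium improves on
independent sampling by at most a power of $\log N$. The proofs are in
Appendix~\ref{app:stable}.

\section{Time-averaged Lower Bounds Along the Flow}

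The next result requires neither convergence nor stability.

\begin{theorem}[A lower bound for every trajectory]
\label{thm:flow}
Let $\nu=\mathcal N(0,I_d)$. For every initial configuration and every
$T\ge N$,
\[
 \frac1T\int_0^T\JN(X(t))\dd t\ge\frac1{L^CNh^{d+2}}.
\]
If $q_{X(t)}\le\Gamma\rho$ on $[0,T]$, the same bound divided by $\Gamma$
holds for $\IN$.
\end{theorem}

The initial configuration is arbitrary, so the bound holds on every time
window of length $N$ and is not caused by a transient. It applies in
particular to $X(0)=x^\star$. Drifting from that configuration increases
$\JN$, on average, by a factor of at least $h^{-1}L^{-C}$.

The proof, in Appendix~\ref{app:flow}, compares $\JN$ with a weighted mean
squared speed $\mathsf D$. Up to logarithms, an energy inequality gives
$\mathsf D\lesssim h^2\JN$ in time average, and the edge estimate gives
$\mathsf D+h^2\JN\gtrsim1/(Nh^d)$ whenever $\JN\le1$.

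\section{Conclusion and Limitations}

The order $1/(Nh^{d+2})$ is an obstruction for two distinct reasons. For a
rough target, equal-weight particles cannot represent the smoothed density
more accurately. For the Gaussian they can, but the drifting dynamics does not
sustain the sharp edge that achieves this.

Our bounds concern the Gaussian kernel at a prescribed bandwidth. They give no
lower bound on the residual velocity, which vanishes at equilibria. They match
the self-interaction term of \eqref{eq:source} and do not verify the
quadrature hypotheses of \citet{bala2026}. Indeed, for the Gaussian target,
$\norm{b_x(z)}^2\sim\norm z^2/(h^4(1+h^2)^2)$ at infinity, so the Hessian of
$\norm{b_x}^2$ is not bounded uniformly in $h$. Our results identify a term
that must remain however those hypotheses are relaxed.

For smooth targets, we do not prove that stable equilibria exist or that
trajectories converge, and we have not removed the weight $q_x/\rho$ from
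Theorem~\ref{thm:flow}. Our method would need to exclude the repeated
formation of tight clusters along non-convergent trajectories.

\subsection*{AI use statement}
This paper was written by an AI system. Its proofs have not been checked by a
human referee or by a proof assistant.

\appendix

\section{Proofs for Optimal Configurations}
\label{app:static}

We drop the subscript $x$ when the configuration is fixed. If $\rho$ has
Poincar\'e constant $C_P$ and $f=\sqrt{q/\rho}$, then $\int f^2\rho=1$ and
\begin{equation}
 \int\norm{\nabla f}^2\rho=\tfrac14\IN,\qquad
 \int(f-1)^2\rho\le2\operatorname{Var}_\rho f\le\tfrac12C_P\IN.
 \label{eq:hell}
\end{equation}

\subsection{Independent Samples}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
Fix $z$, and put $v=n\rho(z)$, $K_j=K_h(z-Y_j)$ and
$g_j=(Y_j-z)/h^2-s_\rho(z)$. Then $\E[K_jg_j]=0$, and
\[
 q\norm b^2=\frac1q\Big\lVert\frac1N\sum_jK_jg_j\Big\rVert^2
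 \le\frac1N\sum_jK_j\norm{g_j}^2.
\]
The argument for \eqref{eq:jensen}, applied to $\nu$, gives
$\sigma^2:=\E[K_1\norm{g_1}^2]\le2h^{-2}\rho(z)\log(N/v)$. Since $K_1\le N/n$,
the middle expression shows that the event $\{q\ge\rho/2\}$ contributes at
most $2\sigma^2/v$ to $\E[q\norm b^2]$. On its complement, for each $j$, the
other $N-1$ kernels sum to less than $N\rho/2$. The last expression and the
Chernoff bound show that this event contributes at most $\sigma^2e^{-cv}$. The
whole expectation is also at most $\sigma^2$. Therefore
\[
 \E[q\norm b^2]\le\frac C{nh^2}\min\{1,v\}\log\frac Nv
 \le\frac{CL}{nh^2}\min\{1,\sqrt v\}.
\]
Integrate in $z$, using $v\le Cne^{-c\norm z}$.
\end{proof}

\subsection{A Fixed Target on the Cube}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Choose disjoint intervals $A_{jk}\subset[1/4,3/4]$ of lengths $(jk)^{-2}/8$,
for integers $j,k\ge1$. On $A_{jk}$, let $w$ alternate between the low value
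$2^{-k}$ and the high value $1$ on consecutive subintervals of length
$2^{-j}$, the last one truncated. Put $w=1$ elsewhere. On the unit cube define
\[
 \nu(z)=\alpha\quad(z_2\le1/2),\qquad \nu(z)=\alpha w(z_1)\quad(z_2>1/2),
\]
where $\alpha\in[1,2]$ is the normalizing constant. Since $\nu$ is
nonincreasing in $z_2$, every smooth $g$ and every $z$ in the upper half
satisfy
\[
 \nu(z)\,|g(z)-g(z-\e_2/2)|^2\le\int_0^1|\partial_2g|^2\nu\dd z_2 .
\]
Combined with the Poincar\'e inequality on the lower half of the cube, this
gives a Poincar\'e inequality for $\nu$. Poincar\'e constants are subadditive
under convolution, so \eqref{eq:hell} holds with $C_P\le C$.

Given $N$ and $h$, choose $j,k$ so that
\[
 \ell:=2^{-j}\in[hL,2hL),\qquad \delta:=\alpha n2^{-k}\in(\kappa/4,\kappa/2].
\]
Then $j,k\le CL$ and $|A_{jk}|\ge cL^{-4}$. Let $\Omega$ consist of the points
whose first coordinate lies in the middle third of a low subinterval of
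$A_{jk}$ followed by a complete high subinterval, and whose other coordinates
lie in $[5/8,7/8]$. We have $|\Omega|\ge cL^{-4}$. The kernel has mass at most
$e^{-cL^2}$ outside radius $\ell/3$. Consequently $n\rho=\delta+o(1)$ on
$\Omega$, $\rho\ge1/2$ on $\Omega+\ell\e_1$, and $n\rho\ge\delta/2$ on
$\Omega+t\e_1$ for $0\le t\le\ell$. By \eqref{eq:hell} and $nh^2\ge1$,
\begin{equation}
 \int_\Omega(f-1)^2
 \le2\int_{\Omega+\ell\e_1}(f-1)^2
   +2\ell\int_0^\ell\!\int_{\Omega+t\e_1}\norm{\nabla f}^2\dd z\dd t
 \le C(1+n\ell^2)\IN\le CL^2nh^2\IN .
 \label{eq:comb}
\end{equation}

We claim that $\int_U(f-1)^2\ge ch^d$ for every cube $U\subset\Omega$ of side
$h$. Otherwise there is a sequence of counterexamples with $N\to\infty$ along
which $Q=f^2n\rho$, rescaled to a centered unit cube with coordinate $y$,
converges in $L^1$ to a constant $\delta_\infty\in[\kappa/4,\kappa/2]$. The
functions $Qe^{\norm y^2/2}$ are convex, so the convergence is locally
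uniform. Then \eqref{eq:sub} passes to the limit in distributions and gives
$0\ge\delta_\infty$, a contradiction.

The set $\Omega$ contains at least $c|\Omega|h^{-d}$ disjoint cubes of side
$h$. The left side of \eqref{eq:comb} is therefore at least $cL^{-4}$.
\end{proof}

\begin{remark}[The reciprocal KDE in this example]
\label{rem:lambda}
The point $z+h^2s_\rho(z)$ is a weighted mean of the data and lies in the
cube. Since $h^2\norm{a_i}\le h\sqrt{2L}$, particles that start in the cube
remain within distance $h\sqrt{2L}$ of it. By \eqref{eq:cell},
$N^{-1}\sum_i1/q_x(x_i)\le C$ at all times.
\end{remark}

\subsection{The Gaussian Optimum}

For the Gaussian target we write $\lambda=1/(1+h^2)$, so that
$s_\rho(z)=-\lambda z$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:opt}]
Put $g=\min\{Q,\kappa\}$, $W=\int\norm{\nabla g}^2$ and
$v=|\{Q\ge\kappa/2\}|$. Integration by parts, $\int\Delta Q=0$ and
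\eqref{eq:sub} give
\[
 W=\int(\kappa-g)\Delta Q\ge h^{-2}\int g(\kappa-g).
\]
By Cauchy--Schwarz, the coarea formula and the isoperimetric inequality,
\[
 hW\ge\int\norm{\nabla g}\sqrt{g(\kappa-g)}
 \ge\int_0^{\kappa/2}\sqrt{t(\kappa-t)}\operatorname{Per}\{Q>t\}\dd t
 \ge cv^{(d-1)/d}.
\]
Splitting at $g=\kappa/2$ also gives $\int g^2\le h^2W+v$. Hence
\begin{equation}
 n\IN\ge\int_{\{Q<\kappa\}}\norm{\nabla Q+\lambda zQ}^2
 \ge W-d\lambda\int g^2\ge ch^{-1}v^{(d-1)/d}-dv.
 \label{eq:surface}
\end{equation}
By \eqref{eq:hell}, $\int(\sqrt Q-\sqrt{n\rho})^2\le Cn\IN$. The integrand is
at least $\kappa/8$ where $Q\ge\kappa/2$ and $n\rho\le\kappa/8$. It is at
least $cn$ on the part of the unit ball where $Q<\kappa/2$. Thus
\[
 |B(0,1)|-C\IN\le v\le CL^{d/2}+Cn\IN .
\]
If $\IN$ exceeds a small constant, there is nothing to prove. Otherwise
$v\ge c$, and \eqref{eq:surface} gives $Cn\IN\ge ch^{-1}-CL^{d/2}$.
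\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:opt}]
Call a quantity negligible if it is smaller than every fixed power of $1/N$.
Put $m=\lceil L\rceil$ and $\epsilon=hL^{-3}$. Define $r_0\asymp\sqrt L$ by
$N\epsilon^d\nu(r_0\e_1)=L^4$, and let
$\mathcal G=\epsilon\mathbb Z^d\cap B(0,r_0)$. This grid has
$p\le L^Ch^{1-d}$ rows parallel to $\e_1$. Set
$w_y=\alpha N\epsilon^d\nu(y)$ on $\mathcal G$, where $\alpha=1+o(1)$ is chosen
so that $\sum_yw_y=N-2m^3p$.

\emph{Rounding.}
The coefficients for polynomial extrapolation from the nodes
$1^2,\ldots,m^2$ to zero are
\[
 c_j=\prod_{i\ne j}\frac{i^2}{i^2-j^2}
    =\frac{2(-1)^{j-1}(m!)^2}{(m-j)!(m+j)!},\qquad |c_j|\le2,\qquad
 \sum_jc_j=1.
\]
Traverse each row in increasing order. Let $N_y$ be an integer nearest to
$w_y+\sum_jc_j\zeta_{y-\epsilon j^2\e_1}$, and let $\zeta_y\in[-1/2,1/2]$ be
that number minus $N_y$, with $\zeta=0$ outside $\mathcal G$. Then
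$|N_y-w_y|\le m+1/2$, and for every function $g$,
\begin{equation}
 \sum_y(N_y-w_y)g(y)
 =\sum_y\zeta_y\Big\{\sum_{j:\,y+\epsilon j^2\e_1\in\mathcal G}
     c_jg(y+\epsilon j^2\e_1)-g(y)\Big\}.
 \label{eq:round}
\end{equation}
For $g=1$, only the last $m^2$ sites of each row contribute. Hence
$0\le N-\sum_yN_y\le4m^3p$. Place $N_y$ particles at $y$, and place the
remaining particles at the last sites of the rows, at most $4m^3$ at each.
This defines $x^\star$. Since $w_y\ge\alpha L^4$, the number of particles at
$y$ lies between $1$ and $2N\epsilon^d\nu(y)$.

Poisson summation gives
\[
 \sum_{y\in\epsilon\mathbb Z^d}\epsilon^d\nu(y)K_h(z-y)
 =\rho(z)\sum_{k\in\mathbb Z^d}
   e^{2\pi\mathrm i\lambda k\cdot z/\epsilon}e^{-2\pi^2\lambda L^6\norm k^2}.
\]
The last sum differs from one by a negligible amount in $C^1$. In particular
$q\le3\rho$, so $\JN\le3\IN$. We bound $\IN$ on three regions.

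\emph{The interior $\norm z\le r_0-hL$.}
Let $g(y)$ be $K_h(z-y)$ or one of its first derivatives in $z$. Cauchy's
estimate gives $\norm{\partial_1^mg}_\infty\le N^Cm!\,h^{-m}$. Away from the
last $m^2$ sites of a row, the interpolation remainder formula bounds the
braces in \eqref{eq:round} by
\[
 \frac{\norm{\partial_1^mg}_\infty}{m!}\prod_{j=1}^m\epsilon j^2
 \le N^C(\epsilon m^2/h)^m\le N^C(4/L)^L,
\]
which is negligible. The last $m^2$ sites, the added particles, and the
lattice points outside $\mathcal G$ are at distance at least $h(L-1)$ from
$z$, so their contributions are negligible too. Thus $q-\alpha\rho$ and its
gradient are negligible. Since $\rho\ge1/N$ here, $\norm b\le1/N$.

\emph{The shell $|\norm z-r_0|\le hL$.}
Its volume is at most $L^Ch$, and $q\le3\rho\le L^C/n$ on it. Some particle is
within $2hL$ of $z$, so \eqref{eq:jensen} gives $\norm b\le CL/h$. The shell
contributes at most $L^C/(nh)$.

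\emph{The exterior $\norm z\ge r_0+hL$.}
Here $q\norm b^2\le N^C\norm z^2e^{-(\norm z-r_0)^2/(2h^2)}$, whose integral
is negligible.
\end{proof}

\section{Proofs for Stable Equilibria}
\label{app:stable}

\subsection{Force Balance and the Edge Estimate}

Since $k_{ij}u_{ij}$ is antisymmetric in $i,j$, any vectors $\phi_i\in\R^d$
satisfy
\begin{equation}
 \frac12\sum_{i,j}k_{ij}(\phi_j-\phi_i)\cdot u_{ij}
 =-h\sum_iQ_i\,\phi_i\cdot a_i.
 \label{eq:virial}
\end{equation}

\begin{lemma}[Weighted force balance]
\label{lem:force}
Let $\ell\ge h$. Let $w>0$ be a $C^{1,1}$ function with $|w'|\le w/\ell$ and
$|w''|\le w/\ell^2$ on an interval containing all $y_i$. Put $w_i=w(y_i)$,
$w_i'=w'(y_i)$ and $Y=\sum_iw_iQ_i$. Then
\begin{align}
 \sum_{i,j}w_ik_{ij}e^{2\norm{u_{ij}}}&\le CY,\label{eq:moment}\\
 \Big|\sum_iQ_i\big(\tfrac12w_i'(M_i)_{11}+w_i\,a_i\cdot\e_1\big)\Big|
 &\le Ch\ell^{-2}Y.\label{eq:pressure}
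\end{align}
Moreover, every set $S$ of particles that are not exposed satisfies
\begin{equation}
 \Big(\sum_{i\in S}w_iQ_i\Big)^2
 \le C|S|^{1/d}\,\frac h\ell\,Y\Big(Y+\ell\sum_iw_iQ_i\norm{a_i}\Big).
 \label{eq:abp}
\end{equation}
The constants depend only on $d$.
\end{lemma}

\begin{proof}
We have $w_i\le\sqrt{w_iw_j}\,e^{\norm{u_{ij}}/2}$. The function
$2^{d/2}e^{-\norm u^2/2}-e^{-\norm u^2/4}$ has a nonnegative Fourier
transform, so it is positive definite. The left side of \eqref{eq:moment} is
therefore at most
\[
 C\sum_{i,j}\sqrt{w_iw_j}\,e^{-\norm{u_{ij}}^2/4}
 \le C\sum_{i,j}\sqrt{w_iw_j}\,k_{ij}\le CY.
\]

For \eqref{eq:pressure}, take $\phi_i=w_i\e_1$ in \eqref{eq:virial}. Taylor's
formula gives
\[
 |w_j-w_i-hw_i'\,u_{ij}\cdot\e_1|
 \le h^2\ell^{-2}w_i\norm{u_{ij}}^2e^{\norm{u_{ij}}}.
\]
Sum the remainders using \eqref{eq:moment}, and divide by $h$.

For \eqref{eq:abp}, let $z_1,\ldots,z_m$ be the distinct positions in $S$.
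Semi-discrete optimal transport~\citep{aurenhammer1998} provides numbers
$t_1,\ldots,t_m$ such that the regions on which the different terms of
$\varphi(p)=\max_k(p\cdot z_k-t_k)$ attain the maximum divide the unit ball
into equal volumes. The function
\[
 \psi(z)=\max_{\norm p\le1}\{p\cdot z-\varphi(p)\}
\]
is convex and $1$-Lipschitz, and $\partial\psi(z_k)$ contains the $k$th
region. This subdifferential is convex and has diameter at least $m^{-1/d}$.
Put $\delta=|S|^{-1/d}/2$. For each $i\in S$, choose $p_i$ and a unit vector
$\theta_i$ with $p_i\pm\delta\theta_i\in\partial\psi(x_i)$. For $i\notin S$,
choose any $p_i\in\partial\psi(x_i)$. Monotonicity of $\partial\psi$ gives,
for every $j$,
\[
 (p_j-p_i)\cdot u_{ij}\ge0\quad(i\notin S),\qquad
 (p_j-p_i)\cdot u_{ij}\ge\delta|\theta_i\cdot u_{ij}|\quad(i\in S).
\]
Take $\phi_i=w_ip_i$ in \eqref{eq:virial}. Write
$\phi_j-\phi_i=w_i(p_j-p_i)+(w_j-w_i)p_j$, and use $\norm{p_j}\le1$ and
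$|w_j-w_i|\le(h/\ell)w_i\norm{u_{ij}}e^{\norm{u_{ij}}}$. By \eqref{eq:moment},
\[
 \frac\delta2\sum_{i\in S}\sum_jw_ik_{ij}|\theta_i\cdot u_{ij}|
 \le h\sum_iw_iQ_i\norm{a_i}+C\frac h\ell Y.
\]
No particle in $S$ is exposed, so Cauchy--Schwarz and \eqref{eq:moment} give
\[
 \Big(\frac14\sum_{i\in S}w_iQ_i\Big)^2
 \le\Big(\sum_{i\in S}\sum_jw_ik_{ij}|\theta_i\cdot u_{ij}|^2\Big)^2
 \le CY\sum_{i\in S}\sum_jw_ik_{ij}|\theta_i\cdot u_{ij}|.
\]
The last two displays prove \eqref{eq:abp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
The logistic weight satisfies the hypotheses of Lemma~\ref{lem:force}, with
$\chi'=\chi(1-\chi)/\ell$ and $Y=Z:=Z(r)$. Each term
$\frac12\chi_i'(M_i)_{11}$ is nonnegative. It is at least $\chi_i/(16\ell)$ if
$i$ is not exposed and $\chi_i\le1/2$. By \eqref{eq:pressure}, these particles
contribute at most $16(1+C)\varepsilon_0Z$ to $Z$. Fix $\varepsilon_0$ so that
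this is at most $Z/4$.

Suppose the exposed particles contribute less than $Z/4$. Then the set $S$ of
particles that are not exposed and have $\chi_i>1/2$ contributes at least
$Z/2$. Since $Q_i\ge1$, we have $|S|\le2Z$. Now \eqref{eq:abp} gives
$1\le CZ^{1/d}h/\ell$, a contradiction when $c_0$ is small.
\end{proof}

\subsection{The Cost of an Exposed Particle}

\begin{lemma}[Local Fisher cost]
\label{lem:cost}
If $i$ is exposed, then
$\int_{B(0,1)}\norm{\nabla_y\log Q(x_i+hy)}^2\dd y\ge c$, where $c$ depends
only on $d$.
\end{lemma}

\begin{proof}
We have $\log Q(x_i+hy)=\log Q_i-\norm y^2/2+\Psi(y)$, where
\[
 \Psi(y)=\log\sum_j\frac{k_{ij}}{Q_i}e^{y\cdot u_{ij}}
\]
is the cumulant generating function of a law with second moment matrix $M_i$.
If the lemma fails, a sequence of such functions has $\nabla\Psi(y)-y\to0$ in
$L^2(B(0,1))$. The Poincar\'e inequality, convexity and $\Psi(0)=0$ imply
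$\Psi(y)\to\norm y^2/2$ locally uniformly. Convergence of moment generating
functions near zero implies convergence of moments. Thus $M_i\to I_d$, which
is impossible for exposed particles.
\end{proof}

\begin{lemma}[After \citealp{kahan1975}]
\label{lem:kahan}
For $m\times m$ matrices $A,B$ with $A$ Hermitian,
\[
 \lambda_{\max}(A)\le\max\operatorname{Re}\operatorname{spec}(A+B)
 +(2\lceil\log_2m\rceil+1)\norm B_{\mathrm{op}}.
\]
\end{lemma}

\begin{proof}
In a Schur basis, $A+B=D+U$ with $D$ diagonal and $U$ strictly upper
triangular. Then $U$ is the strictly upper triangular part of $B-B^*$.
Repeated bisection writes $U$ as a sum of $\lceil\log_2m\rceil$ matrices, each
made of blocks of $B-B^*$ with disjoint rows and columns. Each has norm at
most $2\norm B_{\mathrm{op}}$. Take real parts in the quadratic form of
$A=D+U-B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
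Since $a_i=s_\rho(x_i)-F_i$, we have $\norm{a_i}\le2G$. Put
$\mathcal E=\frac12\sum_{i,j}k_{ij}$, so that
$a_i=Q_i^{-1}\nabla_{x_i}\mathcal E$. Differentiation gives $DF=A+B$, where
\[
 (A\xi)_i=-Q_i^{-1}(D^2\mathcal E\,\xi)_i,\qquad
 (B\xi)_i=Ds_\rho(x_i)\xi_i
  -\frac{a_i}{hQ_i}\sum_jk_{ij}u_{ij}\cdot(\xi_j-\xi_i).
\]
The operator $A$ is self-adjoint for the norm
$\norm\xi_Q^2=\sum_iQ_i\norm{\xi_i}^2$. Cauchy--Schwarz and \eqref{eq:jensen}
give
\[
 \sum_i\frac1{Q_i}\Big|\sum_jk_{ij}u_{ij}\cdot(\xi_j-\xi_i)\Big|^2
 \le2L\sum_{i,j}k_{ij}\norm{\xi_j-\xi_i}^2\le8L\norm\xi_Q^2.
\]
Hence $B$ has norm at most $CG\sqrt L/h$. By Lemma~\ref{lem:kahan} and
$GhL^2\le1$,
\[
 \lambda_{\max}(A)\le\frac1{8h^2}+\frac{CGL^{3/2}}h\le\frac1{4h^2}.
\]
Test this bound by moving only particle $i$ in a unit direction $\theta$. The
Rayleigh quotient is $h^{-2}(1-Q_i^{-1}-\theta^\top M_i\theta)$. It follows
that every exposed particle has $Q_i\le2$.

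Take $\ell=\varepsilon_0/(2G)$. Since $c_0(\ell/h)^d<N$, there is a level $r$
with $Z(r)=c_0(\ell/h)^d$. Proposition~\ref{prop:edge} applies and shows that
at least $Z(r)/8=c(Gh)^{-d}$ particles are exposed.

On $B(x_i,h)$ we have $Q\ge e^{-1/2}$ and $h\norm{s_\rho}\le L^{-2}$. For
exposed $i$, Lemma~\ref{lem:cost} therefore gives
\[
 \int_{B(x_i,h)}\norm b^2q\ge\frac{ch^{d-2}}n\ge\frac c{Nh^2}.
\]
Since $Q_i\le2$, at most $2e^2$ particles lie within $2h$ of $x_i$. These
balls thus have bounded overlap, and summing proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limits}]
In case (a), $\norm{\nabla\nu}+\norm{D^2\nu}_{\mathrm{op}}\le C\nu$.
Convolution preserves this inequality, so Theorem~\ref{thm:stable} applies
with constant $G$.

In case (b), an equilibrium has $a_i=-\lambda x_i$. Apply \eqref{eq:pressure}
and \eqref{eq:moment} with $w(y)=e^y$ and $\ell=1$. This gives
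$\sum_iQ_ie^{y_i}(y_i-C_1)\le0$ for a constant $C_1$. Each summand is at least
$-Ne^{C_1}$, so $\max_iy_i\le CL$. Rotation invariance gives
$\max_i\norm{x_i}\le CL$, and the theorem applies with $G=CL$.

Finally, let $g$ be a $C^1$ self-map of Euclidean space with everywhere
invertible derivative. By \citet[Theorem~2]{lee2019}, the points whose orbits
converge to some fixed point at which $Dg$ has an eigenvalue of modulus
greater than one form a null set. Apply this to the time-one map of
\eqref{eq:flow}, whose derivative at an equilibrium is $e^{DF}$.
\end{proof}

\section{Proof of the Time-averaged Lower Bound}
\label{app:flow}

Let $\nu=\mathcal N(0,I_d)$ and $\tau=h^2/2$. Let $P$ denote convolution with
$\mathcal N(0,\tau I_d)$. Put $\tilde q=P(N^{-1}\sum_i\delta_{x_i})$ and
$\tilde\rho=P\nu$, so that $q=P\tilde q$ and $\rho=P\tilde\rho$. Write
\[
 R=q/\rho,\qquad \tilde R=\tilde q/\tilde\rho,\qquad R_i=R(x_i),\qquad
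 A_i=\sup_{U_i}\big(\norm{\nabla R}+h\norm{D^2R}_{\mathrm{op}}\big),
\]
where $U_i=x_i+h[-1,1]^d$. We use the quantities
\[
 \mathsf E=\int\frac{\tilde q^2}{\tilde\rho},\qquad
 \mathsf D=\frac1N\sum_iR_i\norm{F_i}^2,\qquad
 \mathsf B=\frac1N\sum_i\frac{A_i^2}{R_i},\qquad E_0=2^{d+3}.
\]

\begin{lemma}[Localization]
\label{lem:loc}
If $\JN\le1$, then $\int q^2/\rho\le3$ and $\mathsf E<E_0$. If
$\mathsf E\le E_0$, then $\max_i\norm{x_i}\le C\sqrt L$ and
$\mathsf B\le L^C\JN+N^{-9}$.
\end{lemma}

\begin{proof}
If $\JN\le1$, the Gaussian Poincar\'e inequality gives
$\int q^2/\rho\le1+(1+h^2)\JN\le3$. The ball $B(x_i,1)$ has $q$-mass at least
$1/(2N)$. By Cauchy--Schwarz, it has $\rho$-mass at least $cN^{-2}$, so
$\norm{x_i}\le C\sqrt L$. The same argument with $\tilde q,\tilde\rho$ applies
when $\mathsf E\le E_0$.

We have $\tilde q\le2^{d/2}q$ everywhere and $\rho\le2\tilde\rho$ on $B(0,L)$.
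When all particles have norm at most $C\sqrt L$, the complement of this ball
contributes $o(1)$ to $\mathsf E$. Thus $\JN\le1$ implies
$\mathsf E\le6\cdot2^d+1<E_0$.

To bound $\mathsf B$, let $g(y)$ be a component of $(\nabla R)(x_i+hy)$. It is
entire, and since $\norm{x_i}\le C\sqrt L$, it is bounded by $N^C$ on the
complex polydisc of radius four. Its Taylor polynomial $p$ of a suitable
degree $k\le CL$ in each variable is within $N^{-10}$ of $g$ in
$C^1([-1,1]^d)$. On this cube, Markov's inequality and expansion in Legendre
polynomials give
$\norm p_{C^1}\le Ck^2\norm p_\infty\le Ck^{d+2}\norm p_{L^2}$. Therefore
\[
 A_i^2\le L^C\Big(h^{-d}\int_{U_i}\norm{\nabla R}^2+N^{-20}\Big).
\]
Now $1/R_i=n\rho(x_i)/Q_i\le N$, and $\rho(x_i)\le2\rho$ on $U_i$. Summing
over $i$ and using \eqref{eq:cell} proves the bound.
\end{proof}

\begin{lemma}[Energy inequality]
\label{lem:energy}
Along \eqref{eq:flow}, whenever $\mathsf E\le E_0$,
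\[
 \dot{\mathsf E}\le-\mathsf D+L^Ch^2\JN+N^{-8}.
\]
\end{lemma}

\begin{proof}
Put $\delta_i=\nabla P\tilde R(x_i)-\nabla R(x_i)$. Since
$\nabla R(x_i)=-R_iF_i$,
\begin{equation}
 \dot{\mathsf E}=\frac2N\sum_i\nabla P\tilde R(x_i)\cdot F_i
 \le-\mathsf D+\frac1N\sum_i\frac{\norm{\delta_i}^2}{R_i}.
 \label{eq:edot}
\end{equation}
Let $\xi$ be standard Gaussian and $\vartheta=(1+\tau)/(1+2\tau)$. Gaussian
conditioning gives $R(z)=\E\tilde R(\vartheta z+\sqrt{\vartheta\tau}\,\xi)$.
Since $(1-\vartheta)\tau=\lambda\tau^2$, it follows that
$P\tilde R(z)=\E R(\vartheta^{-1}(z+\tau\sqrt\lambda\,\xi))$. Thus
\[
 \delta_i=\E\big[\vartheta^{-1}\nabla R(W_i)-\nabla R(x_i)\big],\qquad
 W_i=\vartheta^{-1}(x_i+\tau\sqrt\lambda\,\xi).
\]
On $\{\norm\xi\le L\}$ we have $\norm{W_i-x_i}\le Ch^2L$. Then $W_i\in U_i$,
and the integrand has norm at most $ChLA_i$. The complementary event
contributes at most $N^{-10}$, because
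$\norm{\nabla R(z)}\le N^Ce^{\norm z^2}$ and
$\norm{W_i}^2\le CL+Ch^4\norm\xi^2$. Insert
$\norm{\delta_i}\le ChLA_i+N^{-10}$ into \eqref{eq:edot} and apply
Lemma~\ref{lem:loc}.
\end{proof}

\begin{lemma}[Motion or roughness at the edge]
\label{lem:tail}
If $\JN\le1$, then $\mathsf D+h^2\mathsf B\ge L^{-d-5}/(Nh^d)$.
\end{lemma}

\begin{proof}
Suppose otherwise, and put $\eta_i=\norm{F_i}+hA_i/R_i$. Then
\begin{equation}
 \sum_i\frac{Q_i\eta_i^2}{n\rho(x_i)}=\sum_iR_i\eta_i^2\le2h^{-d}L^{-d-5}.
 \label{eq:small}
\end{equation}
All particles have norm at most $C\sqrt L$. Differentiating $q=R\rho$ twice
gives
\begin{equation}
 \norm{M_i-I_d}_{\mathrm{op}}\le C\eta_i+Ch^2L,\qquad
 \norm{a_i+\lambda x_i}\le\eta_i.
 \label{eq:iso}
\end{equation}
Let $\varrho(y)=n\rho(y\e_1)$, so that $n\rho(x_i)\le\varrho(y_i)$. Define
$0<r_L<r_*$ by $\varrho(r_L)=L$ and $\varrho(r_*)=1$. Both are of order
$\sqrt L$, because $\log n\asymp L$.

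\emph{Step 1: the cloud reaches level $r_L$.}
Set
\[
 g(y)=\lambda(y_+^2-r_*^2)+\frac{y-r_*}{r_*},\qquad
 w=\frac1{1+e^{-g}},\qquad Y=\sum_iw_iQ_i.
\]
On $|y|\le C\sqrt L$, this weight satisfies Lemma~\ref{lem:force} with
$\ell=c/\sqrt L$. For $y\le r_*$ we have $w(y)\le\varrho(y_+)^{-2}$. Hence
$w\varrho\le1$ everywhere, and $w\le L^{-2}$ for $y\le r_L$.

The bound $\int q^2/\rho\le3$ gives $\int\norm z^2q\le C$. At least half the
particles therefore lie in a fixed ball, on which $w\ge cn^{-2}$. Cover this
ball by $Ch^{-d}$ cubes of side $h$. By Cauchy--Schwarz, these particles have
$\sum Q_i\ge cN^2h^d$. Thus $Y\ge ch^{-d}$, and \eqref{eq:small} gives
$\sum_iw_iQ_i\eta_i\le CL^{-3}Y$. From \eqref{eq:pressure} and \eqref{eq:iso},
\[
 \sum_iQ_i\big(\tfrac12w_i'-\lambda y_iw_i\big)
 \le C\sqrt L\sum_iw_iQ_i\eta_i+ChLY\le\frac Y{4r_*}.
\]
On the other hand, at every particle,
\[
 \tfrac12w'-\lambda yw
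 =w\Big\{(1-w)\Big(\lambda y_++\frac1{2r_*}\Big)-\lambda y\Big\}
 \ge\frac w{2r_*}-C\sqrt L\,w^2.
\]
It follows that $\sum_iw_i^2Q_i\ge cY/L$. Particles with $y_i\le r_L$
contribute at most $Y/L^2$ to this sum, so
\begin{equation}
 \sum_{i:\,y_i>r_L}Q_i\ge ch^{-d}/L.
 \label{eq:reach}
\end{equation}

\emph{Step 2: apply the edge estimate beyond $r_L$.}
Choose $\ell=c/\sqrt L$ with $c$ small enough that
$\ell\max_i\norm{x_i}\le\varepsilon_0/2$ and $\ell r_L\le1$. By
\eqref{eq:reach}, $Z(r_L)\ge ch^{-d}/L$. There is therefore $r\ge r_L$ with
\[
 Z(r)=h^{-d}L^{-d-1}\le c_0(\ell/h)^d.
\]
At this level $\chi_i\varrho(y_i)\le L$. This is immediate if $y_i\ge r_L$.
Otherwise it follows from $\chi_i\le e^{-(r_L-y_i)/\ell}$ and
$\varrho(y_i)\le Le^{r_L(r_L-y_i)}$. Hence \eqref{eq:small} gives
\[
 \sum_i\chi_iQ_i\eta_i^2\le2L^{-3}Z(r).
\]
By \eqref{eq:iso} and Cauchy--Schwarz,
$\ell\sum_i\chi_iQ_i\norm{a_i}\le\varepsilon_0Z(r)$. Again by \eqref{eq:iso},
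an exposed particle has $\eta_i\ge c$. The exposed particles thus contribute
at most $CL^{-3}Z(r)$, contradicting Proposition~\ref{prop:edge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
The function $\min\{\mathsf E,E_0\}$ is absolutely continuous in time, with
derivative $\mathbf 1_{\{\mathsf E<E_0\}}\dot{\mathsf E}$ almost everywhere.
Lemmas~\ref{lem:loc}--\ref{lem:tail} give
\[
 \frac{\dd}{\dd t}\min\{\mathsf E,E_0\}
 \le-\frac{L^{-d-5}}{Nh^d}\mathbf 1_{\{\JN\le1\}}+L^Ch^2\JN+2N^{-8}.
\]
Let $\bar J$ be the average of $\JN$ over $[0,T]$. If $\bar J\ge1/2$, the
conclusion follows from $Nh^{d+2}\ge1$. Otherwise $\JN\le1$ for at least half
of the time, and integration yields
\[
 \frac{L^{-d-5}}{2Nh^d}\le\frac{E_0}T+L^Ch^2\bar J+2N^{-8}.
\]
For $T\ge N$, the first and last terms on the right are of smaller order than
the left side. This proves the bound for $\JN$. If $q\le\Gamma\rho$, then
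$\JN\le\Gamma\IN$, which gives the last assertion.
\end{proof}

\end{document}
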